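\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Multitime controlled linear PDE systems\\
without a path independent gramian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
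The controllability criteria of Ghiu and Udri\c ste for multitime linear
PDE systems require a path independent gramian and ordered end points. We
remove both requirements, keeping a convex domain, $\mathcal C^1$ data and
complete integrability. For $n$ states and $m$ times, a generic family of
$n+2m$ controls generates the controllability spaces of all pairs of
multitimes. For constant coefficients, we describe all transfers of phases
by finitely many constant matrices, computable when the coefficients are
algebraic, and we give a Kalman type test for complete controllability
between almost all pairs. For each $m\geq2$, the sets of displacements at
which an autonomous system can fail to be completely controllable are
exactly the symmetric zero sets of real exponential polynomials which
contain the origin. For each $m\geq11$, complete controllability between all
strictly ordered pairs is undecidable for rational autonomous systems.
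\end{abstract}

AMS Subject Classification: 93B05, 93C20, 35N05; 93B25, 03D35.

Keywords: multitime controllability, controllability space, mixed gramian,
exponential polynomial.

\section{Introduction}

In a multitime linear system, each partial derivative of the state has its
own equation and its own control. The controls cannot be chosen freely,
since they must keep the system completely integrable. This constraint is
the main difficulty in finding which states can be joined between two given
multitimes.

Multitime controllability was studied by Udri\c ste \cite{U} and Ghiu
\cite{G}. The closest work to ours is that of Ghiu and Udri\c ste
\cite{GU}, who proved a gramian criterion and, for constant coefficients, a
Kalman rank criterion. They assume that the end points are ordered and that
the gramian integral is path independent, which is a system of identities
between the coefficients. They also show that the rank criterion can fail
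without either assumption. Their paper \cite{GU2} drops path independence,
and obtains conditions which are then necessary but not sufficient. Related
subjects are treated in \cite{K1}, \cite{K2} (controllability of Pfaff
systems; we have not had access to these two texts), \cite{BV}, \cite{SV}
(overdetermined systems attached to operator vessels), \cite{O} (modules of
PDE systems), \cite{PP} (restriction of solutions to lines) and \cite{AHS}
(exponential polynomial solutions, after Malgrange, Ehrenpreis and
Palamodov).

Here we obtain necessary and sufficient conditions with neither of the two
assumptions. The main result is Theorem \ref{main}. For every autonomous
system it determines all transfers, between all pairs of multitimes, and it
shows that one finite dimensional space of exponential polynomial controls
performs them all.

Section 2 recalls the setting and the criteria of \cite{GU}. Section 3
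proves the existence of a gramian with $n+2m$ columns for every
nonautonomous system. Section 4 contains the main result, a Kalman type
test, and their effective form for algebraic coefficients. Section 5
determines, for $m\geq2$, all the sets on which an autonomous system can
lose complete controllability, and deduces undecidability for $m\geq11$.
Section 6 comments on the scope of the results.

\section{Multitime linear PDE system and its controls}

Let $D\subseteq\R^m$ be open and convex. We write
$\partial_\alpha=\partial/\partial t^\alpha$, and we read $t_0\leq t$ and
$t_0<t$ coordinate by coordinate. Repeated indices are summed only in
curvilinear integrals. Consider the system
\begin{equation}\label{sys}
\partial_\alpha x=M_\alpha(t)x+N_\alpha(t)u_\alpha(t),
\quad\forall\alpha=\overline{1,m},
\end{equation}
where $M_\alpha:D\to\mathcal M_n(\R)$ and
$N_\alpha:D\to\mathcal M_{n,k}(\R)$ are of class $\mathcal C^1$. As in
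\cite{GU}, we always suppose that
\begin{equation}\label{flat}
\partial_\beta M_\alpha+M_\alpha M_\beta
=\partial_\alpha M_\beta+M_\beta M_\alpha,
\quad\forall\alpha,\beta=\overline{1,m}.
\end{equation}
The fundamental matrix is defined by
$\partial_\alpha\chi(t,t_0)=M_\alpha(t)\chi(t,t_0)$, $\chi(t_0,t_0)=I_n$.

\begin{definition}
A control is a family $u=(u_\alpha)$ of $\mathcal C^1$ functions
$D\to\R^k$ such that
\begin{equation}\label{ctrl}
M_\alpha N_\beta u_\beta+\partial_\beta(N_\alpha u_\alpha)
=M_\beta N_\alpha u_\alpha+\partial_\alpha(N_\beta u_\beta),
\quad\forall\alpha,\beta.
\end{equation}
The controls form a vector space $\mathcal U$. A trajectory is a pair
$x\in\mathcal C^2$, $u\in\mathcal C^1$ which satisfies $(\ref{sys})$ on $D$.
\end{definition}

In any trajectory, $u$ is a control, by (\ref{flat}) and the equality of
mixed derivatives. Conversely, by \cite[Theorem 3.1]{GU}, a control and an
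initial value determine a unique trajectory, and
\begin{equation}\label{var}
\chi(t_0,t)x(t)-x(t_0)=\int\limits_{\gamma_{t_0,t}}
\chi(t_0,s)N_\alpha(s)u_\alpha(s)\,\mathrm ds^\alpha
\end{equation}
for every piecewise $\mathcal C^1$ curve $\gamma_{t_0,t}$ from $t_0$ to $t$
in $D$.

\begin{definition}
The controllability space $\V(t_0,t)$ is the set of the values of
$(\ref{var})$ for $u\in\mathcal U$. The transfer space $\T(t_0,t)$ is the
set of the pairs $(x(t_0),x(t))$ given by all trajectories. The phase
$(t_0,x_0)$ transfers to the phase $(t,y)$ if $(x_0,y)\in\T(t_0,t)$.
\end{definition}

From (\ref{var}) we have
\begin{equation}\label{TV}
(x_0,y)\in\T(t_0,t)\iff\chi(t_0,t)y-x_0\in\V(t_0,t),
\end{equation}
so that $\dim\T(t_0,t)=n+\dim\V(t_0,t)$. A phase $(t_0,x_0)$ is
\emph{controllable} if it transfers to $(t,0)$ for some $t>t_0$. A phase
$(t,y)$ is \emph{reachable} if $(t_0,0)$ transfers to it for some $t_0<t$.
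The system is \emph{completely controllable from $t_0$ to $t$} if
$\V(t_0,t)=\R^n$; this is equivalent to complete reachability from $t_0$ to
$t$. We use this term for all pairs, omitting the prefix ``pseudo'' of
\cite{GU}. The system is \emph{completely controllable} if
$\V(t_0,t)=\R^n$ whenever $t_0<t$.

The controllability gramian
$$
\mathcal C(t_0,t)=\int\limits_{\gamma_{t_0,t}}
\chi(t_0,s)N_\alpha(s)N_\alpha^\top(s)\chi(t_0,s)^\top\mathrm ds^\alpha
$$
is path independent exactly when
\begin{equation}\label{gram}
\partial_\beta(N_\alpha N_\alpha^\top)-M_\beta N_\alpha N_\alpha^\top
-N_\alpha N_\alpha^\top M_\beta^\top
\quad\mbox{is symmetric in }\alpha,\beta.
\end{equation}
For constant coefficients, the controllability matrix $G$ consists of the
blocks $M_1^{k_1}\cdots M_m^{k_m}N_\alpha$, with
$0\leq k_1,\dots,k_m<n$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorems 3.3, 4.1, 4.2]{GU}}]\label{old}
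Suppose that $(\ref{gram})$ holds. If $t_0\leq t$ or $t\leq t_0$, then
$\V(t_0,t)=\Img\mathcal C(t_0,t)$. If the coefficients are constant and
$t_0<t$ or $t<t_0$, then $\V(t_0,t)=\Img G$.
\end{theorem}

From now on, (\ref{gram}) is not assumed.

\section{General nonautonomous PDE system}

The role of (\ref{gram}) is to make the columns of
$N_\alpha^\top(s)\chi(t_0,s)^\top$ controls. We put other controls in their
place.

\begin{definition}
Let $U=(u^1,\dots,u^r)\in\mathcal U^r$, and let $U_\alpha$ be the matrix
with columns $u^1_\alpha,\dots,u^r_\alpha$. The $n\times r$ matrix
$$
\mathcal C_U(t_0,t)=\int\limits_{\gamma_{t_0,t}}
\chi(t_0,s)N_\alpha(s)U_\alpha(s)\,\mathrm ds^\alpha
$$
is called the mixed gramian of $U$. The family $U$ is called universal if
$\V(t_0,t)=\Img\mathcal C_U(t_0,t)$ for all $t_0,t\in D$.
\end{definition}

A mixed gramian is always path independent. For a single pair $(t_0,t)$,
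some $n$ controls obviously generate $\V(t_0,t)$. The question is whether
one finite family serves all pairs, although $\dim\V(t_0,t)$ may jump. We
answer it with the dimension count of Whitney's embedding theorem \cite{W}.
Note that $\mathcal U$ is a closed subspace of the Fr\'echet space
$\mathcal C^1(D,\R^{mk})$, so $\mathcal U^r$ is a Baire space.

\begin{theorem}\label{nonaut}
For $r=n+2m$, the universal families contain a dense $G_\delta$ subset of
$\mathcal U^r$. For any universal family $U$ and all $t_0,t\in D$:

$i)$ $(t_0,x_0)$ transfers to $(t,y)$ if and only if
$x_0-\chi(t_0,t)y\in\Img\mathcal C_U(t_0,t)$;

$ii)$ $(t_0,x_0)$ is controllable (respectively, reachable) if and only if
$x_0\in\Img\mathcal C_U(t_0,s)$ for some $s\in D$ with $s>t_0$
(respectively, $s<t_0$);

$iii)$ the system is completely controllable from $t_0$ to $t$ if and only
if $\rank\mathcal C_U(t_0,t)=n$.
\end{theorem}

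\begin{proof}
The statements $i)$--$iii)$ follow from (\ref{TV}), so we prove the first
assertion. Put $\theta=(t_0,t)$. Integration on the segment shows that
$\mathcal C_U(\theta)$ is continuous in $(U,\theta)$. By (\ref{var}), it is
of class $\mathcal C^1$ in $\theta$.

For $j=\overline{1,n}$, let $\Omega_j=\{\theta\mid\dim\V(\theta)\geq j\}$.
Given $\theta_0\in\Omega_j$, choose $W\in\mathcal U^j$ and
$P\in\mathcal M_{j,n}(\R)$ such that
$\Delta(\theta)=P\,\mathcal C_W(\theta)$ is invertible at $\theta_0$. Choose
a compact ball $B\subset D\times D$, centered at $\theta_0$, on which
$\Delta$ stays invertible. The set
$$
\mathcal G=\{U\in\mathcal U^r\mid
\rank P\,\mathcal C_U(\theta)=j,\ \forall\theta\in B\}
$$
is open. To see that it is dense, fix $U$ and let
$Y\in\mathcal M_{j,r}(\R)$. Then
$$
P\,\mathcal C_{U+WY}(\theta)
=\Delta(\theta)\big(Y+\Delta(\theta)^{-1}P\,\mathcal C_U(\theta)\big).
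$$
If $U+WY\notin\mathcal G$, it follows that
$Y=Y'-\Delta(\theta)^{-1}P\,\mathcal C_U(\theta)$ for some $\theta\in B$ and
some matrix $Y'$ of rank $i<j$. The matrices of rank $i$ form a manifold of
codimension
$$
(j-i)(r-i)\geq r-n+1=2m+1,
$$
while $\theta$ has $2m$ coordinates. So these $Y$ lie in finitely many
$\mathcal C^1$ images of manifolds of dimension less than $jr$, hence in a
null set. Therefore $U+WY\in\mathcal G$ for some arbitrarily small $Y$.

The interiors of countably many such balls cover each $\Omega_j$. By
Baire's theorem, the corresponding sets $\mathcal G$ intersect in a dense
$G_\delta$ set. For $U$ in it,
$\rank\mathcal C_U(\theta)\geq\dim\V(\theta)$ for all $\theta$. Since
$\Img\mathcal C_U(\theta)\subseteq\V(\theta)$, the family $U$ is universal.
\end{proof}

\begin{remark}
The number $n+2m$ is optimal up to a factor of at most $3$. Take
$M_\alpha=0$ and $N_\alpha=I_n$, so that $\V(t_0,t)=\R^n$ for $t\neq t_0$.
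Then $\mathcal C_U(t_0,t)=X(t)-X(t_0)$ for a continuous matrix function $X$.
If $U$ is universal, then $r\geq n$, and the first row of $X$ is an
injective continuous map $D\to\R^r$, whence $r\geq m$.
\end{remark}

\section{General autonomous PDE system}

Now let $M_\alpha$, $N_\alpha$ be constant. Condition (\ref{flat}) says that
the $M_\alpha$ commute. We write
$\tau\cdot M=\sum_\alpha\tau^\alpha M_\alpha$, and similarly for other
families, so that $\chi(t,t_0)=e^{(t-t_0)\cdot M}$. For primary
decomposition, the Artin--Rees lemma, Krull's intersection theorem and
Chevalley's theorem, we refer to \cite{E}.

We start from the usual module of the system \cite{O}. Let
$R=\R[z_1,\dots,z_m]$. Let $\fM$ be the $R$-module generated by the entries
of a column $\xi$ of length $n$ and of columns $\omega_\alpha$ of length
$k$, with the relations
\begin{equation}\label{mod}
z_\alpha\xi=M_\alpha\xi+N_\alpha\omega_\alpha,
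\quad\forall\alpha=\overline{1,m}.
\end{equation}
A $\mathcal C^\infty$ solution $(x,u)$ of (\ref{sys}) on an open set $O$
defines an $R$-linear map $\fM\to\mathcal C^\infty(O)$, with
$\xi\mapsto x$, $\omega_\alpha\mapsto u_\alpha$ and $z_\alpha$ acting as
$\partial_\alpha$. The solutions $(e^{t\cdot M}x_0,0)$ show that the entries
of $\xi$ are linearly independent over $\R$.

In $\fM_\C=\fM\otimes_\R\C$, fix a primary decomposition
$$
0=Q_1\cap\dots\cap Q_l .
$$
Let $\fp_i\subset\C[z]$ be the prime ideal of $Q_i$, and let
$Y_i\subseteq\C^m$ be its irreducible variety. Thus
$\fp_i^{\mu}\fM_\C\subseteq Q_i$ for some $\mu$ and all $i$, and
\begin{equation}\label{prim}
hf\in Q_i,\quad h\in\C[z]\setminus\fp_i\quad\Longrightarrow\quad f\in Q_i .
\end{equation}

\begin{definition}
Let $L_i$ be the vector space of those $\tau\in\R^m$ for which
$\tau\cdot z$ is constant on $Y_i$. Let $\mathcal L$ be the finite family
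formed by $\R^m$ and all intersections of spaces $L_i$. Denote by $L(\tau)$
the smallest member of $\mathcal L$ which contains $\tau$.

For $L\in\mathcal L$, put
$$
E_L=\{a\in\mathcal M_{1,n}(\R)\mid
a\xi\in Q_i\mbox{ for every $i$ with }L\not\subseteq L_i\}.
$$
Let $F_L$ be the smallest real subspace of $\fM$ which contains $E_L\xi$ and
is stable under multiplication by $\tau\cdot z$, for all $\tau\in L$.
\end{definition}

Observe that $L(\tau)\subseteq L_i$ if and only if $\tau\in L_i$.

\begin{proposition}
Each space $F_L$ is finite dimensional.
\end{proposition}

\begin{proof}
Let $\tau\in L$. For each $i$ with $L\subseteq L_i$, let $c_i$ be the value
of $\tau\cdot z$ on $Y_i$, so that $\tau\cdot z-c_i\in\fp_i$. The product
$$
\prod_{i:\,L\subseteq L_i}(\tau\cdot z-c_i)^\mu(\tau\cdot z-\bar c_i)^\mu
$$
is a monic real polynomial in $\tau\cdot z$. It sends $E_L\xi$ into every
$Q_i$, hence to zero. Apply this to a basis $\tau_1,\dots,\tau_j$ of $L$. It
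follows that $F_L$ is spanned by the spaces
$(\tau_1\cdot z)^{k_1}\cdots(\tau_j\cdot z)^{k_j}E_L\xi$ with bounded
exponents.
\end{proof}

Put $p_L=\dim E_L$ and $d_L=\dim F_L$. Let $P_L$ be a matrix whose rows form
a basis of $E_L$. Complete $P_L\xi$ to a column $\phi_L$ whose entries form a
basis of $F_L$. The equality
$$
(\tau\cdot z)\phi_L=A_L(\tau)\phi_L,\quad\tau\in L,
$$
defines commuting real matrices $A_L(\tau)$, which are linear in $\tau$.
Split the first $p_L$ rows of the exponential as
$$
\big(I_{p_L}\ \ 0\big)\,e^{A_L(\tau)}
=\big(\Phi_L(\tau)\ \ \Psi_L(\tau)\big),
\qquad\Phi_L(\tau)\in\mathcal M_{p_L}(\R).
$$
Empty matrices are allowed, and have zero image.

\begin{proposition}\label{nec}
If $\tau=t-t_0\in L$ and $(x_0,y)\in\T(t_0,t)$, then
\begin{equation}\label{rel}
P_Ly-\Phi_L(\tau)P_Lx_0\in\Img\Psi_L(\tau).
\end{equation}
\end{proposition}

\begin{proof}
Let $(x,u)$ be a $\mathcal C^\infty$ solution near the segment $[t_0,t]$.
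Let $\psi(\sigma)$ be the value at $t_0+\sigma\tau$ of the image of
$\phi_L$. Then $\psi'=A_L(\tau)\psi$, and the first $p_L$ entries of $\psi$
are those of $P_Lx$. So $\psi(1)=e^{A_L(\tau)}\psi(0)$ gives (\ref{rel}) for
the pair $(x(t_0),x(t))$.

For an arbitrary trajectory, the segment is a compact subset of $D$.
Mollification gives $\mathcal C^\infty$ solutions near it, whose end values
converge to $(x_0,y)$. It remains to note that (\ref{rel}) defines a closed
set of pairs.
\end{proof}

Restricting to a line in this way is in the spirit of \cite{PP}. We must now
show that, for $L=L(\tau)$, there is no other relation between the end
values, and that finitely many solutions prove this for all $\tau$ at once.

Choose a point $\lambda_i\in Y_i$ for each $i$. Let $\fm_i\subset\C[z]$ be
its maximal ideal, and put
$$
\fa=R\cap\fm_1\cap\dots\cap\fm_l,\qquad
\varepsilon_{i,\nu}(\tau)=\sum_{j=0}^{\nu-1}
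\frac{(\tau\cdot(z-\lambda_i))^j}{j!}.
$$
Let $W_\nu$ be the set of those $(a,b,\tau,c)$, with
$a,b\in\mathcal M_{1,n}(\R)$, $\tau\in\R^m$, $c\in\C^l$, for which
\begin{equation}\label{cong}
a\xi-c_i\,\varepsilon_{i,\nu}(\tau)\,b\xi\in\fm_i^\nu\fM_\C,
\quad\forall i=\overline{1,l}.
\end{equation}
Later $c_i$ will be $e^{\tau\cdot\lambda_i}$. Treating it as an independent
variable makes (\ref{cong}) an algebraic condition.

\begin{proposition}\label{key}
For every sufficiently large $\nu$:

$a)$ if $(a,b,\tau,c)\in W_\nu$ and all $c_i\neq0$, then
$a,b\in E_{L(\tau)}$;

$b)$ $F_L\cap\fa^\nu\fM=0$ for all $L\in\mathcal L$.
\end{proposition}

\begin{proof}
$a)$ The spaces $\fM_\C/\fm_i^\nu\fM_\C$ are finite dimensional, so the
$W_\nu$ are real algebraic sets. They decrease with $\nu$, and by Hilbert's
basis theorem they are eventually equal. Hence we may suppose that
(\ref{cong}) holds for all $\nu$.

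Fix $i$ with $b\xi\notin Q_i$. We shall prove that $\tau\in L_i$. Put
$\mathfrak N=\fM_\C/\C[z]b\xi$. The class of $a\xi$ belongs to
$\fm_i^\nu\mathfrak N$ for all $\nu$. By Krull's theorem there are
$g,h\in\C[z]$ such that
$$
h\,a\xi=g\,b\xi,\qquad h(\lambda_i)=1.
$$
Multiply (\ref{cong}) by $h$ and apply the Artin--Rees lemma. For a fixed
$\nu_0$ and all $\nu\geq\nu_0$, we get
$$
\big(g-c_ih\,\varepsilon_{i,\nu}(\tau)\big)\,b\xi
\in\fm_i^\nu\fM_\C\cap\C[z]b\xi\subseteq\fm_i^{\nu-\nu_0}\,b\xi .
$$
By (\ref{prim}), the annihilator of $b\xi$ lies in $\fp_i$. Therefore
$$
g-c_ih\,\varepsilon_{i,\nu}(\tau)\in\fp_i+\fm_i^{\nu-\nu_0}.
$$
Let $\mathcal O$ be the Noetherian local ring of holomorphic germs at
$\lambda_i$. The germ of the entire function
$g-c_ih\,e^{\tau\cdot(z-\lambda_i)}$ belongs to
$\fp_i\mathcal O+\fm_i^j\mathcal O$ for every $j$. By Krull's theorem, it
belongs to $\fp_i\mathcal O$. So this function vanishes on a neighbourhood
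of $\lambda_i$ in $Y_i$. The regular points of an irreducible complex
variety form a connected manifold, dense in the usual topology \cite{M}.
Hence the function vanishes on all of $Y_i$.

Consequently, the image of the regular map
$$
Y_i\setminus\{h=0\}\to\C^2,\qquad
z\mapsto\Big(\tau\cdot(z-\lambda_i),\ \frac{g(z)}{c_ih(z)}\Big),
$$
lies in the graph of the exponential function. This image is constructible,
by Chevalley's theorem. If it were infinite, it would contain all but
finitely many points of an algebraic curve $\{H=0\}$, with $H$ a nonzero
polynomial. The entire function $H(w,e^w)$ would have uncountably many
zeros, so it would vanish identically. This is impossible, since $e^w$ is
not an algebraic function. Thus $\tau\cdot z$ takes finitely many values on
a Zariski dense subset of the irreducible variety $Y_i$. It is therefore
constant on $Y_i$, that is, $\tau\in L_i$.

We have shown that $b\in E_{L(\tau)}$. Multiplying (\ref{cong}) by
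$c_i^{-1}\varepsilon_{i,\nu}(-\tau)$, we see that $(b,a,-\tau,(c_i^{-1}))$
also lies in every $W_\nu$. Hence $a\in E_{L(-\tau)}=E_{L(\tau)}$.

$b)$ Let $f\in\bigcap_\nu\fa^\nu\fM$. By Krull's theorem, $(1+h)f=0$ for
some $h\in\fa$. The polynomial $1+h$ equals $1$ at $\lambda_i$, so it is not
in $\fp_i$. By (\ref{prim}), $f$ lies in every $Q_i$, and so $f=0$. The
finite dimensional spaces $F_L\cap\fa^\nu\fM$ decrease and have zero
intersection. Hence they vanish for large $\nu$.
\end{proof}

Fix any $\nu$ with the properties $a)$ and $b)$. The ring $R/\fa$ embeds in
$\C^l$, so the real vector space $\overline\fM=\fM/\fa^\nu\fM$ has a finite
dimension $r$. Arrange a basis of it in a column $q$, and define real
matrices $S_\alpha$, $X$, $K_\alpha$ by the following equalities in
$\overline\fM$:
$$
z_\alpha q=S_\alpha q,\qquad\xi=Xq,\qquad\omega_\alpha=K_\alpha q.
$$
The commutativity of $R$ and the relations (\ref{mod}) give
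\begin{equation}\label{syl}
S_\alpha S_\beta=S_\beta S_\alpha,\qquad
XS_\alpha=M_\alpha X+N_\alpha K_\alpha .
\end{equation}
None of the matrices constructed so far depends on $D$.

\begin{theorem}\label{main}
Let $M_\alpha$ be constant commuting matrices and let $N_\alpha$ be
arbitrary constant matrices. Let $t_0,t\in D$ be arbitrary, $\tau=t-t_0$ and
$L=L(\tau)$. The following statements are equivalent:

$i)$ the phase $(t_0,x_0)$ transfers to the phase $(t,y)$;

$ii)$ $P_Ly-\Phi_L(\tau)P_Lx_0\in\Img\Psi_L(\tau)$;

$iii)$ there is $w\in\R^r$ such that $x_0=Xw$ and $y=Xe^{\tau\cdot S}w$.

\noindent In this case, the control
$u_\alpha(s)=K_\alpha e^{(s-t_0)\cdot S}w$ performs the transfer. The family
$U_\alpha(s)=K_\alpha e^{s\cdot S}$ is universal, and
\begin{equation}\label{Gam}
\V(t_0,t)=\Img\Gamma(\tau),\qquad
\Gamma(\tau):=e^{-\tau\cdot M}Xe^{\tau\cdot S}-X,
\end{equation}
\begin{equation}\label{dim}
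\dim\V(t_0,t)=n-p_L+\rank\Psi_L(\tau).
\end{equation}
In particular, the system is completely controllable from $t_0$ to $t$ if
and only if $\rank\Gamma(\tau)=n$, or equivalently $\rank\Psi_L(\tau)=p_L$.
\end{theorem}

\begin{proof}
$i)\Rightarrow ii)$ is Proposition \ref{nec}.

$iii)\Rightarrow i)$. By (\ref{syl}), the function
$x(s)=Xe^{(s-t_0)\cdot S}w$ and the stated $u$ form a trajectory.

$ii)\Rightarrow iii)$. The pairs in $iii)$ form a vector subspace of
$\R^{2n}$. So it suffices to prove that $ax_0=by$ for all real rows $a,b$
with $aX=bXe^{\tau\cdot S}$. This last equality says that
\begin{equation}\label{expo}
a\xi=e^{\tau\cdot z}\,b\xi\quad\mbox{in }\overline\fM,
\end{equation}
where $e^{\tau\cdot z}$ is the exponential of the operator of multiplication
by $\tau\cdot z$. Since $\fa\subseteq\fm_i$, there is a natural $R$-linear
map $\overline\fM\to\fM_\C/\fm_i^\nu\fM_\C$. On its target,
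$e^{\tau\cdot z}$ acts as
$e^{\tau\cdot\lambda_i}\varepsilon_{i,\nu}(\tau)$. Thus (\ref{cong}) holds
with $c_i=e^{\tau\cdot\lambda_i}$. By property $a)$, we can write $a=a'P_L$
and $b=b'P_L$.

By property $b)$, the map $F_L\to\overline\fM$ is injective. It commutes
with multiplication by $\tau\cdot z$, so (\ref{expo}) already holds in
$F_L$. In the basis $\phi_L$ it reads
$(a'\ \ 0)=(b'\ \ 0)e^{A_L(\tau)}$, that is,
$$
a'=b'\Phi_L(\tau),\qquad b'\Psi_L(\tau)=0.
$$
Now $ii)$ gives $by-ax_0=b'\big(P_Ly-\Phi_L(\tau)P_Lx_0\big)=0$.

Formula (\ref{Gam}) follows from $iii)$ and (\ref{TV}). By (\ref{var}),
$\mathcal C_U(t_0,t)=\Gamma(\tau)e^{t_0\cdot S}$, so $U$ is universal.
Finally, by $ii)$, the space $\T(t_0,t)$ is the preimage of
$\Img\Psi_L(\tau)$ under a linear surjection $\R^{2n}\to\R^{p_L}$. Its
dimension is $2n-p_L+\rank\Psi_L(\tau)$, which proves (\ref{dim}).
\end{proof}

Next we extract a test in which no multitime appears. Denote by $\wedge^jB$
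the matrix of the minors of order $j$ of $B$. For a square matrix $B$, the
additive compound $B^{[j]}$ is defined by
$\wedge^je^{\sigma B}=e^{\sigma B^{[j]}}$; its entries are integer linear
combinations of those of $B$.

\begin{definition}
For $L=\R^m$, write $p=p_L$, $d=d_L$, $A_L(\tau)=\tau\cdot A$,
$J_1=(I_p\ \ 0)$ and $J_2=(0\ \ I_{d-p})^\top$. For
$1\leq j\leq\min(p,d-p)$, the compound controllability matrix $G^{[j]}$
consists of the blocks
$$
(\wedge^jJ_1)\,(A_1^{[j]})^{k_1}\cdots(A_m^{[j]})^{k_m}\,(\wedge^jJ_2),
\qquad0\leq k_1,\dots,k_m<\binom dj .
$$
Let $\rho$ be the largest $j$ with $G^{[j]}\neq0$, or $\rho=0$ if there is
no such $j$.
\end{definition}

\begin{theorem}\label{kal}
Consider an autonomous system $(\ref{sys})$, with commuting $M_\alpha$.

$i)$ We have $\dim\V(t_0,t)\leq n-p+\rho$, with equality on an open subset
of full measure of $D\times D$. Hence complete controllability between some
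pair of multitimes, complete controllability between almost all pairs, and
the equality $\rho=p$ are equivalent.

$ii)$ If the entries of $M_\alpha$, $N_\alpha$ are real algebraic numbers,
then an algorithm computes $\mathcal L$, $P_L$, $A_L$, $\rho$, $X$,
$S_\alpha$, $K_\alpha$. If $t-t_0$ is also algebraic, then complete
controllability from $t_0$ to $t$ is decidable.
\end{theorem}

\begin{proof}
$i)$ By the Cauchy--Binet formula, the matrices $A_\alpha^{[j]}$ commute and
$$
\wedge^j\Psi_{\R^m}(\tau)=(\wedge^jJ_1)\,e^{\tau\cdot A^{[j]}}(\wedge^jJ_2).
$$
By Taylor expansion and the Cayley--Hamilton theorem, this analytic function
vanishes identically if and only if $G^{[j]}=0$. So
$\rank\Psi_{\R^m}(\tau)=\rho$ almost everywhere. Also $L(\tau)=\R^m$ outside
finitely many proper subspaces. By (\ref{Gam}) and (\ref{dim}), applied with
$D=\R^m$, we get $\rank\Gamma(\tau)=n-p+\rho$ almost everywhere. The rank is
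lower semicontinuous, so this value is its maximum and is attained on an
open set.

$ii)$ A primary decomposition can be computed over the field of algebraic
numbers \cite{Se}, \cite{Ru}. As this field is algebraically closed, the
decomposition remains primary over $\C$. Choose algebraic points
$\lambda_i$. Then $L_i=\{\tau\mid\tau\cdot(z-\lambda_i)\in\fp_i\}$. The
spaces $L_i$, $E_L$, $F_L$, and the finite dimensional quotients used above,
are obtained by linear algebra on Gr\"obner normal forms, after separating
real and imaginary parts. For $F_L$, one multiplies by a basis of the forms
$\tau\cdot z$, $\tau\in L$, until the span stops growing.

For a given $\nu$, property $b)$ of Proposition \ref{key} is a rank
condition. Property $a)$ is a first order sentence about real numbers with
algebraic parameters, and Tarski's algorithm \cite{T} decides it. We test
$\nu=1,2,\dots$ until both hold. This search ends by Proposition \ref{key},
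and gives $X$, $S_\alpha$, $K_\alpha$.

For algebraic $\tau$, Jordan forms express each minor of $\Gamma(\tau)$ as a
finite sum $\sum\beta_je^{\gamma_j}$, with algebraic $\beta_j$ and distinct
algebraic $\gamma_j$. By the Lindemann--Weierstrass theorem \cite{B}, such a
sum vanishes only if all $\beta_j=0$.
\end{proof}

In the examples, $e_1,e_2,\dots$ is the canonical basis.

\begin{example}
The controllability space can move with the multitime. Take $m=2$, $n=3$,
$k=1$ and
$$
M_1=e_1e_2^\top,\quad M_2=e_1e_3^\top,\quad N_1=e_3,\quad N_2=e_2 .
$$
Then $M_1M_2=M_2M_1=0$ and $\rank G=3$. Eliminating generators in
(\ref{mod}), we find $\fM=R/(z_1^2,z_2^2)$ and $\xi=(1,z_1,z_2)^\top$. The
only member of $\mathcal L$ is $L=\R^2$. With $P_L=I_3$ and
$\phi_L=(1,z_1,z_2,z_1z_2)^\top$, we obtain
$$
\Phi_L(\tau)=\begin{pmatrix}1&\tau^1&\tau^2\\0&1&0\\0&0&1\end{pmatrix},
\qquad
\Psi_L(\tau)=\begin{pmatrix}\tau^1\tau^2\\ \tau^2\\ \tau^1\end{pmatrix}.
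$$
Hence $\V(0,\tau)$ is spanned by $(-\tau^1\tau^2,\tau^2,\tau^1)^\top$. So no
constant matrix can replace $G$ in Theorem \ref{old} once (\ref{gram}) is
dropped.
\end{example}

\begin{example}
Theorem \ref{main} adds information even when (\ref{gram}) holds. Take
$m=n=2$, $k=1$, $D=\R^2$ and
$$
M_1=M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad N_1=e_2,\quad N_2=e_1 .
$$
The expression in (\ref{gram}) equals $-M_1$ for all $\alpha,\beta$.
Integrating on segments, we see that $\mathcal C(0,(1,1))$ is positive
definite, while $\mathcal C(0,(1,-1))=\mathrm{diag}(-1,1)$. So the gramian
is singular at some point $(1,\sigma)$. On the other hand,
$\fM=R/(z_1z_2-1)$, and no nonzero linear form is constant on the hyperbola.
Thus $L_1=\{0\}$ and $E_{\R^2}=0$. By (\ref{dim}), the system is completely
controllable between any two distinct multitimes, including those where
$\mathcal C$ is singular.
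\end{example}

\section{Autonomous PDE system with prescribed exceptional set}

In this section the coefficients are constant and $D=\R^m$. We show that the
exponential functions in Theorem \ref{main} cannot be avoided.

\begin{definition}
The exceptional set of the system is
$$
\mathcal Z=\{\tau\in\R^m\mid\V(0,\tau)\neq\R^n\}.
$$
A real exponential polynomial is a function
$\varphi(\tau)=\ell\,e^{\tau\cdot B}v$, where the $B_\alpha$ are commuting
real matrices, $\ell$ is a real row and $v$ is a real column. It is called
rational if $\ell$, $B_\alpha$, $v$ are given with rational entries.
\end{definition}

By (\ref{Gam}), the system is completely controllable from $t_0$ to $t$
exactly when $t-t_0\notin\mathcal Z$. Direct sums and Kronecker products
show that real exponential polynomials form a ring, and so do the rational
ones. The latter include $1$, $\tau^\alpha$ and $\sin\tau^\alpha$.

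The first step is to hide a given uncontrolled flow inside a controlled
system, so that only a chosen output of the flow can be read from the state.
This needs two times.

\begin{proposition}\label{hide}
Let $m\geq2$. Let $A_1,\dots,A_m\in\mathcal M_d(\R)$ commute, and let
$C\in\mathcal M_{p,d}(\R)$ have rank $p\geq1$. There is an autonomous system
$(\ref{sys})$, with commuting $M_\alpha$ and $n=k=(3m+2)d+p$, such that for
every $\tau\neq0$
$$
\V(0,\tau)=\R^n\iff
\rank\begin{pmatrix}C\\ Ce^{\tau\cdot A}\end{pmatrix}=2p .
$$
For rational $A_\alpha$ and $C$, the system is rational and can be computed.
\end{proposition}

\begin{proof}
After a change of basis, $C=(I_p\ \ 0)$. The operators
$\nabla_\alpha=\partial_\alpha-A_\alpha$ commute. Put
$(\alpha',\alpha'')=(1,2)$ if $\alpha\neq2$, and
$(\alpha',\alpha'')=(2,1)$ if $\alpha=2$. The state $x$ consists of a block
$w\in\R^p$ and of blocks $\eta,\zeta,a_\alpha,b_\alpha,c_\alpha\in\R^d$.
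Consider, for $\alpha=\overline{1,m}$, the equations
\begin{equation}\label{gad}
\begin{gathered}
\nabla_\alpha\eta=a_\alpha,\qquad
\nabla_{\alpha'}a_\alpha=b_\alpha,\qquad
\nabla_{\alpha''}b_\alpha=c_\alpha,\\
\nabla_\alpha\zeta=c_\alpha,\qquad C\nabla_1a_2=w .
\end{gathered}
\end{equation}
Each scalar equation prescribes one first derivative of one component of
$x$ as a linear function of $x$, and no derivative is prescribed twice. So
(\ref{gad}) has the form
\begin{equation}\label{incl}
\partial_\alpha x-M^0_\alpha x\in\Img N_\alpha,
\quad\forall\alpha=\overline{1,m}.
\end{equation}
Here $N_\alpha$ is the diagonal projection on the components whose
derivative $\partial_\alpha$ is not prescribed. The constant matrices
$M_\alpha^0$ need not commute; we correct this at the end.

For a $\mathcal C^2$ solution of (\ref{gad}), we have
$c_\alpha=\nabla_1\nabla_2\nabla_\alpha\eta$, and hence
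$\nabla_\alpha(\zeta-\nabla_1\nabla_2\eta)=0$, in the sense of
distributions. Therefore, for some $f\in\R^d$,
\begin{equation}\label{sol}
\begin{gathered}
a_\alpha=\nabla_\alpha\eta,\qquad
b_\alpha=\nabla_{\alpha'}\nabla_\alpha\eta,\qquad
c_\alpha=\nabla_1\nabla_2\nabla_\alpha\eta,\\
w=C\nabla_1\nabla_2\eta,\qquad
\zeta=\nabla_1\nabla_2\eta+e^{t\cdot A}f .
\end{gathered}
\end{equation}
Conversely, these formulas give a solution for every
$\eta\in\mathcal C^\infty$ and every $f$. Define the linear surjection
$Px=C\zeta-w$. Along a solution, $Px(t)=Ce^{t\cdot A}f$.

We claim that, for $\tau\neq0$, a pair $(x_0,y)$ equals $(x(0),x(\tau))$ for
some solution if and only if
\begin{equation}\label{ends}
Px_0=Cf,\quad Py=Ce^{\tau\cdot A}f\quad\mbox{for some }f\in\R^d.
\end{equation}
Only the sufficiency remains to be proved. The $3m+2$ monomials
\begin{equation}\label{mon}
1,\quad\nabla_\alpha,\quad\nabla_{\alpha'}\nabla_\alpha,\quad
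\nabla_1\nabla_2\nabla_\alpha,\quad\nabla_1\nabla_2
\end{equation}
are distinct. For a multi-index $\kappa$, we have
$\nabla^\kappa(e^{t\cdot A}\eta_0)=e^{t\cdot A}\partial^\kappa\eta_0$. So
the values of the monomials (\ref{mon}) on $\eta$ can be prescribed
arbitrarily at the two points $0$ and $\tau$. Given $f$ as in (\ref{ends}),
prescribe them so that the blocks $\eta,a_\alpha,b_\alpha,c_\alpha,\zeta$ in
(\ref{sol}) take the required end values. Then $w=C\zeta-Px$ does too. This
proves the claim. It follows that all pairs $(x_0,y)$ occur exactly when the
stated rank is $2p$.

It remains to make the matrices commute. Consider the $d$ solutions with
$\eta=0$, $f=e_j$. Their values at $0$ span the block $\zeta$. Consider also
the solutions with $f=0$, $\eta=e^{t\cdot\lambda}e_j$,
$\lambda\in\mathbb Z^m$; each of them is $e^{t\cdot\lambda}$ times a
constant vector. A linear form which vanishes on the initial values of both
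families does not involve $\zeta$, and it gives an identity
$$
\sum_\kappa\ell_\kappa\prod_{\alpha=1}^m
(\lambda_\alpha I_d-A_\alpha)^{\kappa_\alpha}=0,
\quad\forall\lambda\in\mathbb Z^m .
$$
Here $\kappa$ runs over the exponents in (\ref{mon}), and the rows
$\ell_\kappa$ are the blocks of the form, except that the row belonging to
$\nabla_1\nabla_2$ is $\ell_wC$, where $\ell_w$ is the block of $w$. This is
a polynomial identity in $\lambda$. If $\kappa$ had maximal degree among
those with $\ell_\kappa\neq0$, the coefficient of $\lambda^\kappa$ would be
$\ell_\kappa$, a contradiction. So all $\ell_\kappa$ vanish, and
$\ell_w=0$ because $\rank C=p$. Thus the initial values span $\R^n$.

Add $n-d$ solutions of the second family to the first one, so that the
initial values form an invertible matrix $X_0$. These $n$ solutions are the
columns of $X_0e^{t\cdot T}$, where $T_\alpha$ is the direct sum of
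$A_\alpha$ and a diagonal integer matrix. The matrices
$M_\alpha=X_0T_\alpha X_0^{-1}$ commute, and (\ref{incl}) at $t=0$ gives
$\Img(M_\alpha-M^0_\alpha)\subseteq\Img N_\alpha$. Hence (\ref{incl}) is
unchanged when $M_\alpha^0$ is replaced by $M_\alpha$. Its $\mathcal C^2$
solutions are therefore exactly the states of the trajectories of
(\ref{sys}): one can take $u_\alpha=\partial_\alpha x-M_\alpha x$. All the
steps are effective and preserve rationality.
\end{proof}

\begin{theorem}\label{exc}
Let $m\geq2$.

$i)$ For every real exponential polynomial $\varphi$ on $\R^m$, there is an
autonomous system $(\ref{sys})$, with commuting $M_\alpha$, such that
$$
\mathcal Z=\{0\}\cup\{\tau\mid\varphi(\tau)=\varphi(-\tau)=0\}.
$$
For rational $\varphi$, the system is rational and can be computed.

$ii)$ A set $Z\subseteq\R^m$ is the exceptional set of an autonomous system
if and only if $0\in Z$, $Z=-Z$, and $Z$ is the zero set of a real
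exponential polynomial.
\end{theorem}

\begin{proof}
$i)$ Write $\varphi(\tau)=\ell v_\tau$, where $v_\tau=e^{\tau\cdot B}v$. By
adding a direct summand on which $\ell$ vanishes, we may suppose that
$1,\tau^1,\dots,\tau^m$ are among the entries of $v_\tau$. Then $v_\tau$ is
not proportional to $v$ for $\tau\neq0$, and $H=\Ker\ell$ is not zero. Let
$h_1,\dots,h_p$ be a basis of $H$, rational if $\ell$ is rational.

On the space of real symmetric matrices $W$ of the same order as $B_\alpha$,
define the linear maps
$$
A_\alpha(W)=B_\alpha^\top W+WB_\alpha,\qquad
C(W)=(v^\top Wh_j)_{j=\overline{1,p}} .
$$
The $A_\alpha$ commute, and
$e^{\tau\cdot A}(W)=(e^{\tau\cdot B})^\top We^{\tau\cdot B}$. The map $C$ is
surjective, because $v^\top Wh=0$ for all symmetric $W$ forces $h=0$. Take
the system given by Proposition \ref{hide}.

A point $\tau\neq0$ belongs to $\mathcal Z$ if and only if there are
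$h,h'\in H$, not both zero, such that
$v^\top Wh=v_\tau^\top We^{\tau\cdot B}h'$ for all symmetric $W$. The
matrices $W=yy^\top$ span the symmetric matrices, so this is the polynomial
identity
$$
(y^\top v)(y^\top h)=(y^\top v_\tau)(y^\top e^{\tau\cdot B}h')
$$
in the entries of $y$. The nonzero vectors $v$ and $v_\tau$ are not
proportional. By unique factorization, the identity holds with
$(h,h')\neq(0,0)$ exactly when
$$
h=c\,v_\tau,\qquad h'=c\,v_{-\tau},\qquad c\neq0 .
$$
These two vectors lie in $H$ if and only if
$\varphi(\tau)=\varphi(-\tau)=0$. Finally, $0\in\mathcal Z$ because
$\V(0,0)=0$.

$ii)$ The sufficiency follows from $i)$. Conversely, by (\ref{Gam}),
$\mathcal Z$ is the zero set of the real exponential polynomial
$\det(\Gamma(\tau)\Gamma(\tau)^\top)$. It contains $0$, and it is symmetric
since $\Gamma(-\tau)=-e^{\tau\cdot M}\Gamma(\tau)e^{-\tau\cdot S}$.
\end{proof}

\begin{example}
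Let $m=2$. The choice $\varphi(\tau)=\|\tau\|^2-1$ gives a rational system
which is completely controllable between two distinct multitimes unless
their distance is exactly $1$. The choice
$\varphi(\tau)=\sin(\tau^1+\tau^2)$ gives one which loses complete
controllability exactly on the lines $\tau^1+\tau^2\in\pi\mathbb Z$.
\end{example}

For the last result we use Matiyasevich's nine unknowns theorem, proved in
\cite{J}: no algorithm decides whether a polynomial in nine variables with
integer coefficients has a zero in positive integers. Encoding integers by
zeros of the sine is an idea of Richardson \cite{Ri}.

\begin{theorem}\label{und}
Fix $m\geq11$. No algorithm decides whether an autonomous system
$(\ref{sys})$ on $\R^m$, with rational matrices of arbitrary size and
commuting $M_\alpha$, is completely controllable. This remains true for
systems which have $\rank G=n$ and are completely controllable between
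almost all pairs of multitimes.
\end{theorem}

\begin{proof}
Let $g\in\mathbb Z[y_1,\dots,y_9]$ be nonzero, of degree $\delta$. Form the
polynomial
$\tilde g(\tau)=(\tau^{10})^\delta g(\tau^1/\tau^{10},\dots,\tau^9/\tau^{10})$
and the rational exponential polynomial
$$
\psi(\tau)=\tilde g(\tau)^2+\sum_{\alpha=1}^{10}\sin^2\tau^\alpha
+(\tau^{10}+\tau^{11}-4)^2 .
$$
At a zero $\tau>0$ of $\psi$ we have $0<\tau^{10}<4$, so $\tau^{10}=\pi$.
Then $\tau^1/\pi,\dots,\tau^9/\pi$ are positive integers which form a zero
of $g$. Conversely, each such zero of $g$ gives a zero $\tau>0$ of $\psi$,
with $\tau^{11}=4-\pi$. Moreover, $\psi$ has no zero $\tau<0$.

Apply Theorem \ref{exc} to $\varphi(\tau)=\psi(\tau)\psi(-\tau)$. The
resulting system is completely controllable if and only if $g$ has no zero
in positive integers. Since $\varphi$ is analytic and not identically zero,
$\mathcal Z$ is a null set. Finally, the integrand in (\ref{var}) lies in
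$\Img G$, by the Cayley--Hamilton theorem. So
$\V(t_0,t)\subseteq\Img G$ for all pairs, and therefore $\rank G=n$.
\end{proof}

\section{Comments}

Condition (\ref{gram}) is a checkable sufficient condition for the equality
$\V(t_0,t)=\Img G$ at all pairs $t_0<t$. By Theorem \ref{und}, for
$m\geq11$ it cannot be replaced by a decidable condition which is both
necessary and sufficient. In contrast, for algebraic coefficients and any
$m$, Theorem \ref{kal} decides complete controllability at a given algebraic
pair, at some pair, and at almost all pairs. We do not know whether the
problem for all strictly ordered pairs is decidable when $2\leq m\leq10$.

The proofs of Theorems \ref{nonaut}, \ref{main} and \ref{kal} do not use the
fact that each equation has its own control. They apply equally to Pfaff
systems $\partial_\alpha x=M_\alpha x+N_\alpha u$ with a common control,
under (\ref{flat}). One only replaces the columns $\omega_\alpha$ in
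(\ref{mod}) by a single column.

Theorem \ref{nonaut} is an existence and genericity statement: it does not
solve the equations (\ref{ctrl}) for variable coefficients. For constant
algebraic coefficients a universal family is computed, but we give no bound
for its size $r$ or for the running time.

\end{document}
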